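\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\Col}{\mathsf{Col}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\params}{\mathsf{params}}
\newcommand{\leak}{\mathsf{leak}}
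\newcommand{\tfld}{\mathsf{tfld}}

\title{Generic Pairings Do Not Suffice for Order-Revealing Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Order-revealing encryption (ORE) lets anyone sort ciphertexts while hiding everything else about the plaintexts. It underlies Bun and Zhandry's computational separation of private from non-private PAC learning. A variant that also compares distances underlies Bun, Cohen and Desai's separation of private from online learning. Existing constructions of these primitives use multilinear maps or tools comparable to obfuscation.

We prove that neither primitive has a generic construction from bilinear groups, or from multilinear groups of any constant degree. The previous impossibility result, of Zhandry and Zhang (TCC 2018), covered ORE in groups without a pairing. For perfectly correct schemes, we also rule out secret-key functional encryption for comparison with public thresholds. Finally, for schemes that do not inspect the representation of group elements, we show that supporting $N$ thresholds takes $\Omega(\sqrt N)$ bilinear group elements per ciphertext, which matches known constructions. Our attack on ORE combines a private learner with an online learner.
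\end{abstract}

\tableofcontents

\section{Introduction}

Kasiviswanathan et al.~\cite{KLNRS} asked whether every efficiently PAC learnable class can also be learned efficiently with differential privacy. Bun and Zhandry~\cite{BZ} showed that the answer is no if there is (strongly correct) \emph{order-revealing encryption}: a secret-key scheme whose ciphertexts reveal the order of their plaintexts and nothing more. Bun, Cohen and Desai~\cite{BCD} extended the separation to a class that is efficiently online learnable. They used \emph{function-revealing encryption} (FRE) for a function called $\tfld$, which also reveals which of two adjacent distances is smaller on a logarithmic scale.

These primitives compute very simple functions, yet they seem to need very strong cryptography. ORE for $d$-bit plaintexts can be built from multilinear maps of degree $O(d)$~\cite{BLRSZZ}. Both primitives follow from functional encryption for all circuits, and hence from the assumptions of Jain, Lin and Sahai~\cite{JLS}. Much simpler schemes exist if more leakage is allowed. One-way functions give schemes that leak the first bit or block where two plaintexts differ~\cite{CLWW,LW}, and pairings reduce this to an equality pattern among those positions~\cite{CLOZ}. Pointing to this line of work, Bun, Cohen and Desai asked whether FRE suitable for their separation can be based on weaker assumptions. The same question for ORE is central to its original application, range queries on encrypted databases.

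\begin{question}\label{q:main}
Can ORE, or FRE for $\tfld$, be built from pairings?
\end{question}

The strongest negative result that we know of concerns groups without a pairing.

\begin{theorem}[Zhandry and Zhang~\cite{ZZ}, informal]
There is no ORE for a superpolynomial plaintext space in the random oracle model or in the generic group model.
\end{theorem}

A pairing lets two ciphertexts multiply their hidden contents. This is what makes inner-product predicate encryption~\cite{KSW} and the reduced leakage of~\cite{CLOZ} possible, so one could hope that it removes the extra leakage altogether. We show that no generic construction achieves this.

\begin{theorem}[Informal]\label{thm:informal}
In generic multilinear groups of any constant degree, and in particular in generic bilinear groups, there is no ORE and no FRE for $\tfld$ on a superpolynomial plaintext space. This holds even if evaluation may err with probability $1/3$.
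\end{theorem}

The formal statement is Theorem~\ref{thm:main}. We use Shoup's model~\cite{Shoup}, so a scheme may hash, encrypt or otherwise process the bits of group elements. Quantitatively, a polynomial-cost scheme with security $2^{\Omega(d)}$ needs degree $\Omega(d/\log d)$, which is within a logarithmic factor of the degree used in~\cite{BLRSZZ}.

Our second result concerns \emph{comparison encryption}, in which a key for a public threshold $y$ reveals whether an encrypted $x$ is below $y$, and nothing else. This is also called fully attribute-hiding predicate encryption for comparison. For $N$ thresholds, pairings give ciphertexts of $O(\sqrt N)$ group elements. This size goes back to Boneh, Sahai and Waters~\cite{BSW,BW}; see~\cite{BCFG} for groups of prime order.

\begin{theorem}[Informal]\label{thm:informal2}
In generic multilinear groups of constant degree, there is no perfectly correct comparison encryption for superpolynomially many thresholds, even in the secret-key setting. A bilinear scheme that never inspects the representation of group elements needs at least $\sqrt N/2-2$ of them per ciphertext, even if it may err with probability $1/3$.
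\end{theorem}

These statements are Theorems~\ref{thm:public} and~\ref{thm:typesafe}. A threshold on $d$-bit integers is a decision list, a DNF with at most $d$ terms, and a halfspace. So the impossibility extends to functional encryption for each of these classes.

As usual in generic lower bounds, our adversaries make few oracle queries but are computationally unbounded. We therefore rule out fully black-box constructions from assumptions that hold generically, such as SXDH or $k$-Lin. We do not rule out combining pairings with other sources of hardness, as in~\cite{JLS}, or separating learning models by other means. Also, the question in~\cite{BCD} allows any leakage function with their bisection and log-invariance properties. We settle it, for generic constructions, only for the function $\tfld$ that they use.

\subsection{Techniques}

We view every scheme as a matrix of tests. A \emph{row} hides an index $x$, a \emph{column} has an index $y$, and testing one against the other reveals whether $x<y$.

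Suppose first that the scheme treats group elements as opaque. A row is then a public string and a hidden vector $u$ of exponents, and a test checks whether various low-degree polynomials vanish at $u$. Rows $t-1$ and $t$ look alike to all columns except column $t$. We couple these pairs into a chain $u_0,\dots,u_N$ along which the execution of column $t$ changes only at step $t$. The first check that changes is a polynomial vanishing on exactly one side of that step. These polynomials form two triangular systems, so there cannot be many of them. Triangularity also bounds the dimension of inner-product encodings of comparison~\cite{BVW}. The chain is what lets us apply it to adaptive tests with arbitrary public strings.

This argument needs rows to look alike even to an observer who knows the exponents of all columns. For comparison encryption that follows from Occam's razor: an adversary with many rows can try every value of this short advice. ORE is harder, because rows can be compared with each other. Here we select the advice with the private learner of~\cite{MT,KLNRS}. We then apply the two-challenge argument of~\cite{BZ}, with the group privacy step of~\cite{BCD}, to turn that learner into an attack. In other words, we use their hardness proofs for private learning as cryptanalysis. Tang and Zhang~\cite{TZ} earlier used a private algorithm to prove a black-box barrier, for traitor tracing.

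In Shoup's model, a test can also depend on the random labels of group elements. We use an online learner that predicts the oracle's answers. It errs only when it meets a new label from the row or a new linear relation among low-degree monomials. The idea of learning a basis of such relations comes from work on obfuscation in idealized models~\cite{PS,MMN}. We sweep the columns from the right against the lowest row, and from the left against the highest row. Some column $t$ is predicted correctly in both sweeps. Security transfers these two facts to rows $t-1$ and $t$, and reference columns expose the remaining relevant labels, in the manner of Impagliazzo and Rudich~\cite{IR}. The other columns then determine the outcome of column $t$, which security forbids.

Reference columns help only when columns hide their indices. For public thresholds we return to the chain, and replace unpopular labels by masks that stay fixed along it. Popularity is decided by random cutoffs, as in the replicable heavy-hitters algorithm of~\cite{ILPS}.

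\section{Preliminaries}

We write $[P]\in\{0,1\}$ for the truth value of $P$. Logarithms are in base $2$.

\subsection{Generic Multilinear Groups}

Fix a security parameter $\lambda$, a prime $p$ and a finite set $\Lambda$ of \emph{levels}. Each level has a degree in $\{1,\dots,k\}$. Some pairs of levels $i,j$ have a product level $i*j$, whose degree is the sum of their degrees. Symmetric and asymmetric bilinear groups are both examples with $k=2$.

An \emph{element} is a pair $(i,z)\in\Lambda\times\Z_p$, and $z$ is its \emph{exponent}. A \emph{labeling} is an injection $\sigma:\Lambda\times\Z_p\to\{0,1\}^L$, where $2^L\ge 2^\lambda|\Lambda|p$. Strings in its image are \emph{labels}. In the generic group of degree $k$, the labeling is uniformly random and all parties can make two kinds of query.
\begin{itemize}
\item A \emph{validity query} on a string returns its level if it is a label, and $\bot$ otherwise.
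\item An \emph{arithmetic query} returns $\sigma(i,z)$ given $(i,z)$; or $\sigma(i,\alpha z+\beta z')$ given $\sigma(i,z)$, $\sigma(i,z')$ and $\alpha,\beta\in\Z_p$; or $\sigma(i*j,zz')$ given $\sigma(i,z)$ and $\sigma(j,z')$.
\end{itemize}
The map $z\mapsto\sigma(i,z)$ is a random injection, so a scheme can also use it as a random oracle.

We assume that algorithms validate the operands immediately before each arithmetic query and skip ill-formed queries. This at most triples their number of queries. A label \emph{appears} in a transcript if it is an answer or is successfully validated. Lazy sampling of $\sigma$ gives the following.

\begin{fact}\label{fact:lazy}
Condition on a transcript of $h\le 2^{L-1}$ queries and on the elements behind the labels that appear in it. A string that does not occur in the transcript is a label with probability at most $2^{1-\lambda}$. The label of any other element is within total variation distance $h2^{-\lambda}$ of a uniform string.
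\end{fact}

A scheme has \emph{cost} $T$ if each of its algorithms makes at most $T$ queries and outputs at most $T$ bits, and $T\ge2$ also bounds $L$ and the plaintext length. Computation between queries is free.

\subsection{Order- and Function-Revealing Encryption}

Let $\leak$ be a function of a fixed number of plaintexts from $\{0,\dots,2^d-1\}$. An \emph{FRE scheme for $\leak$} has three algorithms. The randomized algorithm $\Gen$ outputs $(\sk,\params)$, and the randomized algorithm $\Enc(\sk,m)$ outputs a ciphertext. The deterministic algorithm $\Eval$ reads $\params$ and a tuple of ciphertexts. For every tuple of plaintexts, it must output their value under $\leak$ with probability at least $2/3$, over the labeling and all coins. We do not require a decryption algorithm.

\begin{definition}[Static security, as in~\cite{BCD}]
An adversary submits two equally long lists of plaintexts, such that $\leak$ agrees on all corresponding tuples. It receives $\params$ and encryptions of one list, and outputs a bit. Its \emph{advantage} is the absolute difference between its acceptance probabilities for the two lists. Its \emph{size} is the number of its oracle queries plus the number of items it requests. A scheme is \emph{$A$-secure} if every adversary of size at most $A$ has advantage less than $1/A$.
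\end{definition}

ORE is the case where $\leak$ compares two plaintexts. The function $\tfld$ takes three plaintexts. If they are $m_0\le m_1\le m_2$ in sorted order, it outputs their pairwise comparisons and the bit
\[
\big[\lfloor\log(m_1-m_0)\rfloor<\lfloor\log(m_2-m_1)\rfloor\big],\qquad\text{where }\log 0=-\infty .
\]

\section{Threshold Systems and Their Probes}

All of our lower bounds go through the following abstraction.

\begin{definition}
A \emph{threshold system} of width $N$ has four algorithms.
\begin{itemize}
\item $\Setup$ outputs $(\sk,\params)$.
\item $\Row(\sk,x)$ outputs a \emph{row} with index $x\in\{0,\dots,N\}$.
\item $\Col(\sk,y)$ outputs a \emph{column} with index $y\in\{0,\dots,N+1\}$.
\item $\Test$ is deterministic. It reads $\params$, a row and a column, and outputs a bit.
\end{itemize}
For all $x$ and $y$, the test must output $[x<y]$ with probability at least $2/3$. The system is \emph{perfectly correct} if the test is right for every labeling and all coins.
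\end{definition}

\begin{definition}
A \emph{comparison encryption scheme} is a threshold system with the following security game. The adversary submits a list of column indices and two equally long lists $(x_i)$, $(x_i')$ of row indices, with $[x_i<y]=[x_i'<y]$ for all $i$ and all submitted $y$. It receives $\params$, the columns, and rows for one of the two lists. Size, advantage and $A$-security are defined as before.
\end{definition}

Here rows are ciphertexts and columns are keys. Keys need not hide their indices. The columns $0$ and $N+1$ compute constants, so they can be added trivially to a scheme that lacks them.

We next describe an observer who is given a bounded amount of secret information.

\begin{definition}\label{def:probe}
A \emph{row probe} of size $B$ consists of two row indices $x,x'$ and the following.
\begin{itemize}
\item A \emph{context} of at most $B$ rows and columns, with fixed indices and independent coins. Every column index $y$ in the context satisfies $[x<y]=[x'<y]$.
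\item A deterministic algorithm $V$ that reads $\params$, the context and one further row, called the \emph{target}. It makes at most $B$ queries and outputs a string, called the \emph{view}.
\item An \emph{advice} string $\omega\in\{0,1\}^B$. It may depend arbitrarily on the labeling, on the coins of $\Setup$ and of the context, and on further randomness. The coins of the target are independent of all of these.
\end{itemize}
The \emph{bias} of the probe is the total variation distance between the distributions of (advice, view) for targets with index $x$ and with index $x'$. \emph{Column probes} are defined symmetrically. A probe is \emph{pure} if its context has no item of the same kind as the target.
\end{definition}

An adversary does not know the advice. The next lemma lets it treat the possible advice strings as a hypothesis class. Let $\Xi$ denote the labeling together with the coins of $\Setup$ and of the context. Let $v,v'$ be the views for the two target indices, and for a Boolean function $g$ put
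\[
\gap(g)=\Pr[g(v)=1\mid\Xi]-\Pr[g(v')=1\mid\Xi].
\]

\begin{lemma}\label{lem:family}
If a probe of size $B$ has bias greater than $\eta$, then there is a fixed family $G$ of at most $2^B$ Boolean functions with $\Pr_\Xi[\max_{g\in G}\gap(g)\ge\eta/2]\ge\eta/2$.
\end{lemma}

\begin{proof}
Choose a set $E$ with $\Pr[(\omega,v)\in E]-\Pr[(\omega,v')\in E]>\eta$, and let $g_w(\cdot)=[(w,\cdot)\in E]$ for $w\in\{0,1\}^B$. Given $\Xi$, the view is independent of $\omega$. Hence $\eta<\E[\gap(g_\omega)]\le\E[\max_w\gap(g_w)]$. The claim follows because gaps are at most $1$.
\end{proof}

The functions in $G$ make no oracle queries. Suppose $K\ge10^4B/\eta^3$, and each $\score(g)$ is an average of $K$ terms in $[-1,1]$ that are independent given $\Xi$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
\Pr\big[\exists g\in G:\ |\score(g)-\E[\score(g)\mid\Xi]|>\eta/16\big]\le 2^{B+1}e^{-K\eta^2/512}\le\eta/16 .
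\end{equation}

\begin{lemma}\label{lem:occam}
If a comparison encryption scheme has a row probe of size $B$ and bias greater than $\eta$, then it has an adversary of size $\poly(B/\eta)$ and advantage at least $\eta/4$.
\end{lemma}

\begin{proof}
Let $K=\lceil10^4B/\eta^3\rceil$. The adversary requests the context and $K$ pairs of rows. Each pair has indices $(x,x)$ in the first list and $(x,x')$ in the second. It computes the views $v_i,v_i'$ of the pairs and sets $\score(g)=\frac1K\sum_i(g(v_i)-g(v_i'))$. It accepts if some $g\in G$ has score at least $\eta/4$.

For the first list every score has conditional mean $0$, so by~\eqref{eq:hoeffding} it accepts with probability at most $\eta/16$. For the second list the conditional mean is $\gap(g)$, so it accepts with probability at least $\eta/2-\eta/16$.
\end{proof}

\section{From Biased Probes to Attacks via Private Learning}

The goal of this section is an analog of Lemma~\ref{lem:occam} for ORE and $\tfld$. It covers both row and column probes.

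\begin{lemma}\label{lem:private}
For all $N,B,d$ and $\eta\in(0,1)$ there is an integer $W\le\poly(N,B,d,1/\eta)$ such that the following holds if $W\le2^{d-4}$. Every $W$-secure ORE scheme, or FRE scheme for $\tfld$, of cost $T$ yields a threshold system of width $N$ and cost $2T$ in which all pure probes of size $B$ have bias at most $\eta$.
\end{lemma}

\paragraph{The system.} Set
\[
K=\lceil10^4dB/\eta^3\rceil,\qquad J=(2N+3)K,\qquad b=\lceil1024J^2/\eta^3\rceil,\qquad W=Jb .
\]
Split the \emph{offsets} $\{0,\dots,W-1\}$ into $J$ consecutive \emph{cells} of length $b$. Group these into consecutive \emph{blocks} $0,\dots,2N+2$ of $K$ cells each. A row with index $x$ uses a uniform offset $u$ from block $2x+1$. A column with index $y$ uses a uniform offset $w$ from block $2y$. Thus $u\ne w$, and $u<w$ exactly when $x<y$.

For ORE, rows and columns encrypt their offsets, and $\Test$ compares them.

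For $\tfld$, the algorithm $\Setup$ appends an encryption of $0$, called the \emph{anchor}, to $\params$. A row encrypts $3\cdot2^{d-3}+u$ and a column encrypts $7\cdot2^{d-3}+w$. Since $W\le2^{d-4}$, the floors of the logarithms of the distances are
\begin{equation}\label{eq:distances}
\text{anchor--row: } d-2,\qquad\text{anchor--column: } d-1,\qquad\text{row--column: } d-2+[u<w].
\end{equation}
So the last bit of $\tfld$ on (anchor, row, column) is $[u<w]$, and $\Test$ outputs this bit.

\begin{proof}[Proof of Lemma~\ref{lem:private}]
Suppose a pure row probe has bias greater than $\eta$, and take $G$ from Lemma~\ref{lem:family}. The proof for column probes is the same with rows and columns exchanged. Let $I$ be the smallest interval of offsets that contains the blocks of $x$ and $x'$. By Definition~\ref{def:probe}, no item of the context has its offset in $I$.

\paragraph{The learner.} Draw one uniform offset from each cell of the two blocks, and encrypt these offsets as rows. Let $v_1,\dots,v_K$ and $v_1',\dots,v_K'$ be their views. Put $\score(g)=\frac1K\sum_i(g(v_i)-g(v_i'))$, which has conditional mean $\gap(g)$. Run the exponential mechanism~\cite{MT}: choose $g\in G$ with probability proportional to $e^{\gamma\cdot\score(g)}$, where $\gamma=200B/\eta^2$.

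\paragraph{Accuracy gives a jump between adjacent cells.} The chosen score is within $\eta/8$ of the maximum, except with probability $2^Be^{-\gamma\eta/8}\le\eta/16$. By Lemma~\ref{lem:family} and~\eqref{eq:hoeffding}, we have $\gap(g)\ge\eta/4$ with probability at least $\eta/4$. Therefore $\E[\gap(g)^2]\ge\eta^3/64$.

Given $\Xi$ and $g$, let $\phi(u)$ be the probability that $g$ accepts the view of a fresh row with offset $u$. Let $\phi(C)$ be the average of $\phi$ over a cell $C$. Then $|\gap(g)|$ is at most the sum of $|\phi(C)-\phi(C')|$ over the fewer than $J$ pairs of adjacent cells in $I$. By Cauchy--Schwarz, some fixed adjacent pair satisfies
\[
\E\big[(\phi(C)-\phi(C'))^2\big]\ge\frac{\eta^3}{64J^2}.
\]

\paragraph{Privacy removes the interfering examples.} Call a cell \emph{interfering} if it contains an offset whose distance to some point of $C\cup C'$ is less than $4b$ or is a power of two. There are at most $10$ cells of the first kind. Those of the second kind meet one of $2d$ translates of $C\cup C'$, so there are at most $6d$ of them.

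Delete from the score all terms that come from interfering cells. Each score changes by at most $16d/K$. The probability of choosing any given $g$ therefore changes by a factor of at most $e^{32d\gamma/K}\le2$. For this pruned learner,
\begin{equation}\label{eq:jump}
\E\big[(\phi(C)-\phi(C'))^2\big]\ge\frac{\eta^3}{128J^2}\ge\frac8b .
\end{equation}

\paragraph{Security forbids the jump.} For $u<u'$ in $C\cup C'$, consider the following procedure. It requests encryptions of the anchor (if any), the context, the remaining training examples, and two rows with offsets $u$ and $u'$. It runs the pruned learner, and accepts if $g$ accepts the views of both of the last two rows. Its size is at most $W$, and its acceptance probability is $e(u,u')=\E[\phi(u)\phi(u')]$.

The leakage of the requested list does not depend on the pair $u<u'$. For the order this is clear, since no other plaintext lies in the range that the pair can occupy. For $\tfld$, the floor-log distance from any other plaintext to a point of this range is constant over the range, by~\eqref{eq:distances} and by pruning. It is also strictly larger than $\lfloor\log(u'-u)\rfloor$, because that distance is at least $4b$ while $u'-u<2b$.

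Any two such pairs thus give an admissible adversary. Hence the values $e(u,u')$ with $u\ne u'$ are all within $1/W\le1/b$ of one another. Now
\[
\E\big[(\phi(C)-\phi(C'))^2\big]=\operatorname*{avg}_{C\times C}e+\operatorname*{avg}_{C'\times C'}e-2\operatorname*{avg}_{C\times C'}e\le\frac4b,
\]
since diagonal terms make up a $1/b$ fraction of each of the first two averages. This contradicts~\eqref{eq:jump}.
\end{proof}

\section{An Online Learner for the Group Oracle}\label{sec:online}

Fix a threshold system of cost $q$, and let $D=\binom{q+k}{k}$. This is the dimension of the space of polynomials of degree at most $k$ in $q$ variables over $\Z_p$.

Consider an experiment that runs $\Setup$, generates some columns and one row, and then tests the row against the columns in a fixed order. Let $h\le2^{L-1}$ bound its total number of queries. Let $Q$ be the set of labels that appear in the transcript of $\Row$, so $|Q|\le q$. Let $\omega$ consist of $\params$, the columns, the transcripts of $\Setup$ and of all calls to $\Col$, and the element behind every label that appears in these transcripts.

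A \emph{record} is $\omega$ together with a list of further queries and answers. A label is \emph{known} if it appears in the record. A query is \emph{forced} if all labelings consistent with the record give it the same answer. Extending a record by true answers keeps forced queries forced.

\paragraph{The learner.} On a forced query, predict the forced answer. On any other validity query, predict $\bot$. On any other arithmetic query, predict that the answer is not a known label. Then add the query and its true answer to the record.

A \emph{mistake} is therefore an unforced query that either validates a string successfully or returns a known label.

\subsection{Analysis}

\begin{lemma}\label{lem:mistakes}
Start the learner from the record $\omega$ and give it all queries of the tests in order. Except with probability $h2^{1-\lambda}$, it makes at most $q+D$ mistakes.
\end{lemma}

\begin{proof}
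Call a label \emph{imported} if it becomes known through a validity query. An imported label outside $Q$ has not occurred earlier in the experiment. By Fact~\ref{fact:lazy}, there is no such label except with probability $h2^{1-\lambda}$. So we may assume that there are at most $q$ imported labels, and hence at most $q$ mistakes on validity queries.

Assign a polynomial to each label when it becomes known. Labels in $\omega$ get their exponents, as constants. Each imported label gets a new variable. An arithmetic query has a \emph{formal value}, obtained by applying its operation to the polynomials of its operands, and a new answer gets this value. By induction, the degree of a label's polynomial is at most the degree of its level. Moreover, in every labeling consistent with the record, the exponent of a known label equals its polynomial evaluated at the exponents of the imported labels.

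Suppose a query with formal value $f$ returns a known label with polynomial $g$. Call $f-g$ a \emph{relation}. From then on, it vanishes in every consistent labeling. If it lies in the span of the earlier relations, then every consistent labeling already gave this answer, so the query was forced. Each mistake on an arithmetic query therefore increases the dimension of the span of the relations. This happens at most $D$ times.
\end{proof}

The learner also gives a way to run the last test without the oracle. Let $\Sim$ receive the row and the record of all the other tests. It runs $\Test$ and answers the queries itself, adding them to its record as it goes. A forced query gets its forced answer. Any other validity query gets $\bot$, and any other arithmetic query gets a uniform string. If the record becomes inconsistent, $\Sim$ outputs $0$.

Call the real last test \emph{tame} if the learner, starting from the record of all the other tests, makes no mistake on it, and none of its unforced arithmetic queries returns a label in $Q$.

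\begin{lemma}\label{lem:sim}
For each $\beta\in\{0,1\}$,
\[
\Pr[\Sim=\beta]\ge\Pr[\text{the last test is tame and outputs }\beta]-qh2^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Couple the two executions one query at a time. While they agree, they have the same record and ask the same query. Forced queries get equal answers, as do unforced validity queries in a tame test.

Consider an unforced arithmetic query. If the label of the resulting element has already appeared in the experiment, then it is known or lies in $Q$, and the test is not tame. Otherwise Fact~\ref{fact:lazy} lets us couple this label with the uniform string of $\Sim$, except with probability $h2^{-\lambda}$. There are at most $q$ queries.
\end{proof}

\section{Impossibility of ORE and of FRE for $\tfld$}

We now show that every threshold system of large width has a biased pure probe.

\begin{lemma}\label{lem:biased}
There is an absolute constant $c$ such that the following holds if $\lambda\ge ck\log q$. In the generic group of degree $k$, every threshold system of cost $q$ and width $N=100(q+D+1)$ has a pure probe of size $q^{ck}$ and bias greater than $1/100$.
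\end{lemma}

\begin{proof}
Suppose not. Generate columns $c_1,\dots,c_N$ with indices $1,\dots,N$. For $m=100Nq$, also generate $m$ \emph{left references} with index $0$ and $m$ \emph{right references} with index $N+1$. Define $\omega$ from all these columns as in Section~\ref{sec:online}. Write $\Pr_x$ for probabilities when the row has index $x$, and $\tau_j$ for the transcript of its test with $c_j$.

Since $D\le(q+1)^k$, both $h$ and the sizes of the probes below are $q^{O(k)}$. We take $c$ large enough that these sizes are at most $q^{ck}$, that $Nh2^{1-\lambda}\le1$, and that $qh2^{-\lambda}\le0.01$.

\paragraph{Choosing a column.} Let $\mathcal R_{>t}$ be the record consisting of $\omega$, all reference tests, and the $\tau_j$ with $j>t$. Define $\mathcal R_{<t}$ and $\mathcal R_{\ne t}$ in the same way. Put
\begin{align*}
\mu_t&=\Pr\nolimits_0[\text{the learner, started from $\mathcal R_{>t}$, errs on }\tau_t],\\
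\mu_t'&=\Pr\nolimits_N[\text{the learner, started from $\mathcal R_{<t}$, errs on }\tau_t].
\end{align*}
Apply Lemma~\ref{lem:mistakes} with the references first and then $c_N,\dots,c_1$. This gives $\sum_t\mu_t\le q+D+1$. The opposite order gives the same bound for $\sum_t\mu_t'$. Fix $t$ with $\mu_t+\mu_t'\le0.02$.

We claim that $\tau_t$, viewed as the last test, is usually tame when the row has index $t-1$.

\paragraph{Moving the row.} The references and $c_t,\dots,c_N$ have the same correct outputs on rows $0$ and $t-1$. Use them as the context of a row probe with advice $\omega$, whose view is their test transcripts. Its bias is at most $0.01$, so
\begin{equation}\label{eq:row}
\Pr\nolimits_{t-1}[\text{the learner, started from $\mathcal R_{>t}$, errs on }\tau_t]\le\mu_t+0.01 .
\end{equation}

\paragraph{Moving the column.} Let $\Gamma$ consist of $Q$ and the labels that appear in $\tau_1,\dots,\tau_{t-1}$, so $|\Gamma|\le Nq$. Let $\Gamma'$ be the set of labels in $\Gamma$ that appear in no test with a right reference. We show that
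\begin{equation}\label{eq:col}
\Pr\nolimits_{t-1}[\text{a label of $\Gamma'$ appears in }\tau_t]\le0.02 .
\end{equation}
The set $\Gamma'$ does not depend on the coins of $c_t$. So it is valid advice for a column probe whose context is the row, whose target has index $t$ or $N+1$, and whose view is the test transcript. At a loss of $0.01$, we may therefore replace $c_t$ by a fresh column with index $N+1$.

Now condition on the labeling and on the coins of $\Setup$, of the row and of $c_1,\dots,c_{t-1}$. This fixes $\Gamma$. The fresh column and the $m$ right references are independent and identically distributed. A given label thus appears in the fresh test and in none of the other $m$ with probability at most $1/(m+1)$. Summing over $\Gamma$ gives at most $0.01$, which proves~\eqref{eq:col}.

\paragraph{Predicting the test.} Suppose neither event in~\eqref{eq:row} and~\eqref{eq:col} occurs. Take a query of $\tau_t$ that is unforced for the learner started from $\mathcal R_{\ne t}$. It is also unforced for the learner started from $\mathcal R_{>t}$, who makes no mistake. So if it is a validity query, its answer is $\bot$. If it is arithmetic, its answer is unknown to the second learner, and in particular appears in no reference test. The answer is not in $\Gamma'$, so it is not in $\Gamma$. It is therefore unknown to the first learner and lies outside $Q$. Hence $\tau_t$ is tame.

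By correctness and Lemma~\ref{lem:sim},
\[
\Pr\nolimits_{t-1}[\Sim=1]\ge\tfrac23-\mu_t-0.04 .
\]
The mirror argument moves the row from $t$ to $N$ and the column from $t$ to $0$. It gives $\Pr_t[\Sim=0]\ge\frac23-\mu_t'-0.04$. Together,
\[
\Pr\nolimits_{t-1}[\Sim=1]-\Pr\nolimits_t[\Sim=1]\ge\tfrac13-0.1>0.01 .
\]
But $\Sim$ makes no oracle queries. It reads only $\omega$, the row, and the tests with columns other than $c_t$. Those columns have the same correct outputs on rows $t-1$ and $t$. We have found a pure row probe with bias greater than $0.01$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider an ORE scheme, or an FRE scheme for $\tfld$, with $d$-bit plaintexts and cost $T$ in the generic group of degree $k$. If $\min\{d,\lambda\}\ge Ck\log T$, then the scheme is not $T^{Ck}$-secure.

In particular, if $k$ is constant, $T=\poly(\lambda)$ and $d=\omega(\log\lambda)$, then an adversary of polynomial size has inverse polynomial advantage.
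\end{theorem}

\begin{proof}
Let $q=2T$, and take $N$ and $B=q^{ck}$ from Lemma~\ref{lem:biased}. With $\eta=1/100$, the number $W$ in Lemma~\ref{lem:private} is $T^{O(k)}$. Choose $C$ so that $16W\le T^{Ck}$ and $Ck\log T\ge ck\log q$. Then $W\le2^{d-4}$. If the scheme were $T^{Ck}$-secure, Lemma~\ref{lem:private} would give a threshold system that contradicts Lemma~\ref{lem:biased}.
\end{proof}

\section{Lower Bounds with Public Thresholds}

In comparison encryption, column probes may be biased, so we need a different argument. It rests on two elementary lemmas.

\begin{lemma}\label{lem:chain}
Let $Z_0,\dots,Z_N$ be finitely supported random variables. Suppose that for $t=1,\dots,N$, the variables $F_t(Z_{t-1})$ and $F_t(Z_t)$ are within total variation distance $\eta$. Then there is a coupling under which $F_t(Z_{t-1})=F_t(Z_t)$ for all $t$ with probability at least $1-N\eta$.
\end{lemma}

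\begin{proof}
Extend a maximal coupling of $F_t(Z_{t-1})$ and $F_t(Z_t)$ to a coupling of $Z_{t-1}$ and $Z_t$. Concatenate these couplings into a Markov chain and take a union bound.
\end{proof}

Given points $u_0,\dots,u_n\in\Z_p^s$, say that a polynomial $f$ \emph{switches} at $j$ if it vanishes at $u_0,\dots,u_{j-1}$ but not at $u_j$, or if it vanishes at $u_j,\dots,u_n$ but not at $u_{j-1}$.

\begin{lemma}\label{lem:switch}
There are at most $2\binom{s+k}{k}$ indices at which some polynomial of degree at most $k$ switches.
\end{lemma}

\begin{proof}
Choose one polynomial for each such index. Those of the first kind, evaluated at the corresponding points $u_j$, give a triangular matrix with nonzero diagonal. So they are linearly independent. The same holds for the second kind, using the points $u_{j-1}$.
\end{proof}

\subsection{A Tight Bound for Type-Safe Schemes}

In the \emph{type-safe} model~\cite{Maurer,Zhandry}, algorithms handle elements as opaque objects with public levels. They can apply the arithmetic operations and check two elements for equality, but they see no labels. A row is a bit string together with a list of elements, and we count the levels of these elements as part of the string. The cost $T$ also bounds $\log p$ and the number of elements output. Lemmas~\ref{lem:family} and~\ref{lem:occam} hold in this model with the same proofs, and give type-safe adversaries.

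\begin{theorem}\label{thm:typesafe}
Consider a type-safe comparison encryption scheme of width $N$ and cost $T$ in a group of degree $k$, whose rows contain at most $s$ elements. If $\binom{s+k}{k}<N/8$, then an adversary of size $\poly(N,T)$ has advantage at least $1/(48N)$. In particular, for $k=2$, security requires $s\ge\sqrt N/2-2$.
\end{theorem}

\begin{proof}
Suppose there is no such adversary. Generate columns $c_1,\dots,c_N$, and let $\omega$ list the bits and exponents of $\params$ and of these columns. Let $Z_x$ consist of $\omega$ and a row with index $x$, given by its string and its exponent vector $u_x\in\Z_p^s$ (padded with zeros). Let $F_t$ output $\omega$, the string of the row, and the outcomes of all equality checks in the tests with $c_j$ for $j\ne t$.

By Lemma~\ref{lem:occam}, we can apply Lemma~\ref{lem:chain} with $\eta=1/(12N)$. When the coupling succeeds, $\omega$ and the string are the same in all $Z_x$. Also, column $j$ has one sequence of outcomes for all $x<j$, and one for all $x\ge j$.

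In expectation, at least $N/3$ columns are correct in both $Z_0$ and $Z_N$. The coupling fails with probability at most $1/12$. So there is an outcome in which it succeeds and at least $N/4$ columns are correct at both ends.

For such a column $j$, the two sequences differ. Consider the first check on which they do. It asks whether a polynomial of degree at most $k$ vanishes at $u_x$. This polynomial is determined by $\omega$, the string and the earlier outcomes, so it is the same for all $x$. It therefore switches at $j$. Lemma~\ref{lem:switch} gives $N/4\le2\binom{s+k}{k}$, a contradiction.
\end{proof}

\subsection{Schemes that Read Labels}

We return to Shoup's model.

\begin{theorem}\label{thm:public}
There is an absolute constant $C$ such that the following holds if $\lambda\ge C\log q$. In the generic group of degree $k$, no perfectly correct comparison encryption scheme of cost $q$ and width at least $q^{Ck}$ is $q^{Ck}$-secure.
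\end{theorem}

The previous proof does not apply directly, because two executions can now diverge just by receiving different labels. We hide most labels from $\Test$, and use perfect correctness to show that it still works. Set
\[
R=100q,\qquad s=4\cdot10^4q^3,\qquad\Delta=2s+2\tbinom{s+k}{k}+2,\qquad\nu=10^8q^4\Delta,\qquad N=100q\nu .
\]
All of these are $q^{O(k)}$. Restrict the scheme to rows $0,\dots,N$, and generate columns $c_1,\dots,c_N$.

\paragraph{Masked tests.} A \emph{masked test} has a set of \emph{visible} strings and a supply of independent uniform $L$-bit strings, called \emph{masks}. It runs $\Test$ and handles its queries as follows.
\begin{itemize}
\item On an arithmetic query, replace any operand that is an issued mask by the label it stands for, and ask the oracle. The answer $z$ is \emph{touched}. If $z$ is visible, return $z$. Otherwise return the mask that stands for $z$, issuing the next unused mask if there is none.
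\item On a validity query for an issued mask, return the level of the label it stands for.
\item On a validity query for any other string $w$, ask the oracle. The string $w$ is \emph{touched}. Return the oracle's answer if $w$ is visible, and $\bot$ otherwise.
\end{itemize}
If the same mask happens to be issued twice, it is read as standing for the earlier label. The \emph{log} of a masked test lists all real and returned answers and the level (or $\bot$) of each touched string.

Call a label \emph{marked} for this test if it appears in the transcript of $\Setup$, of the row or of the column. Call a mask \emph{clean} if, when issued, it is not a label and has not occurred in those three transcripts or earlier in the test. All masks of a test are clean except with probability $5q^22^{-\lambda}\le0.01$.

\begin{lemma}\label{lem:masked}
If all issued masks are clean and every touched marked label is visible, then the masked test gives the correct output.
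\end{lemma}

\begin{proof}
Change the labeling by moving each touched invisible label to its mask. If it has no mask, move it to a separate non-label string that occurs in none of the three transcripts and nowhere in the test. No marked label moves, and no string rejected in the three transcripts becomes a label. So the same coins produce the same $\params$, row and column. Under the new labeling, $\Test$ receives exactly the answers that the masked test returned. Perfect correctness finishes the proof.
\end{proof}

\paragraph{The process.} Each column $j$ keeps a set $S_j$, initially empty. Generate $R$ rows with independent uniform indices in $\{0,N\}$, and handle them one at a time as follows.
\begin{enumerate}
\item Set the \emph{common set} $S$ to be empty.
\item Repeat for $R$ rounds. Every column $j$ runs a masked test with visible set $S\cup S_j$ and fresh masks. The \emph{count} of a string is the number of columns that touch it in this round. Draw a uniform \emph{cutoff} from $\{\nu+1,\dots,2\nu\}$, and add to $S$ all strings whose count is at least the cutoff.
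\item Add to each $S_j$ all strings that column $j$ touched on this row.
\end{enumerate}
Call an execution \emph{stable} if in every round, every count differs from the cutoff by more than $\Delta$.

\begin{lemma}\label{lem:process}
For any fixed row indices, the expected fraction of incorrect masked tests is at most $0.06$, and the process is stable with probability at least $0.94$.
\end{lemma}

\begin{proof}
Column $j$ has at most $2q$ marked labels that come from $\Setup$ or from itself. It touches each of them outside $S_j$ on at most one row. These labels spoil at most a $2q/R=0.02$ fraction of the tests.

Each row marks at most $q$ labels. In a round where such a label is outside $S$, it is touched by fewer than $2\nu$ columns or else it enters $S$. These labels spoil at most a $q(2\nu/N+1/R)=0.03$ fraction. Unclean masks account for a further $0.01$, and Lemma~\ref{lem:masked} gives the first claim.

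In any round, at most $2Nq/\nu=200q^2$ strings have count at least $\nu/2$. Only these can be within $\Delta$ of the cutoff. So the process is unstable with probability at most $R^2\cdot200q^2\cdot(2\Delta+1)/\nu\le0.06$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Suppose the scheme is $q^{Ck}$-secure. By Lemma~\ref{lem:process}, there is a row number and a round in which the expected fraction of incorrect tests is at most $0.06$. Stop the process after that round. Call its row the \emph{last} row, and the earlier rows \emph{preliminary}. The expected incorrect fractions in the final round, for last rows with index $0$ and with index $N$, sum to at most $0.12$.

\paragraph{The chain.} Fix the masks, the cutoffs and the preliminary indices. Let \emph{world} $Z_x$ be the whole experiment, including the labeling, when the last row has index $x$. Let $\omega$ contain $\params$, the columns, all logs for the preliminary rows, and the element (or $\bot$) behind every string in the resulting sets $S_j$. Let $F_t$ output $\omega$, the last row, and all logs of the process when it is run from the start without column $t$.

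This is the advice and view of a row probe of size $q^{O(k)}$ for the indices $t-1$ and $t$. For large enough $C$, Lemma~\ref{lem:occam} bounds its bias by $1/(10N)$. Apply Lemma~\ref{lem:chain}, and average over the choices that we fixed. By Markov's inequality, the following all hold with probability at least $1-0.1-0.06-0.24>0$:
\begin{enumerate}
\item[(a)] $F_t(Z_{t-1})=F_t(Z_t)$ for every $t$;
\item[(b)] the process is stable in world $0$;
\item[(c)] in the final round, at least $N/2$ columns output $1$ in world $0$ and output $0$ in world $N$.
\end{enumerate}
Fix such an outcome. The rest of the proof is deterministic.

\paragraph{One column changes at a time.} Call a world \emph{safe} if, in every round, every count is on the same side of the cutoff as in world $0$ and at distance at least $2$ from it. World $0$ is safe by (b).

Suppose world $t-1$ is safe. Removing column $t$ changes each count by at most $1$. By induction on rounds, the process without column $t$ has the same common sets as the full process, and the same logs for the other columns. By (a), this reduced process is the same in world $t$. A second induction on rounds shows that the full process in world $t$ also has these common sets and logs. Indeed, as long as the common sets agree, its counts are within $1$ of those in world $t-1$.

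Let $n$ be the first unsafe world, or let $n=N$ if there is none. Worlds $0,\dots,n$ then have the same common sets. On the last row, column $j$ has the same \emph{old} logs in all of these worlds below $j$. If $j\le n$, it has the same \emph{new} logs in worlds $j,\dots,n$.

\paragraph{Few changes matter.} Let $H$ be the set of strings that have count at least $\nu/2$ in some round of the last row, in world $0$ or in world $n$. Then $|H|\le2R\cdot200q^2=s$, and $H$ contains the common sets for the last row. Let $u_x\in\Z_p^H$ list the exponents of these strings in world $x$, using $0$ for non-labels.

The \emph{trace} of a masked test lists, for each query, the answer returned to $\Test$, along with the touched string if that string is in $H$. We claim that at most $\Delta-2$ columns $j\le n$ have an old trace that differs from the new one in some round.

Call $j$ \emph{extreme} if, for some $w\in H$, it is the last column whose old logs touch $w$ or the first column whose new logs touch $w$. At most $2s$ columns are extreme. Suppose $j$ is not extreme and touches $w\in H$ in its old or new logs. Then another column touches $w$ and has the same logs in worlds $j-1$ and $j$. So $w$ has the same level in these two worlds, or is a label in neither.

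Take a non-extreme $j$, a round in which its two traces differ, and the first query at which they do. The query itself is the same in both. It is not a validity query, since issued masks, invisible strings, strings in $S_j$ and touched strings in $S\subseteq H$ all get equal answers. So it is arithmetic.

Every operand so far was an issued mask, a string in $S_j$, whose exponent is fixed by $\omega$, or a string in $S$. The result thus has a fixed level and exponent $f(u_x)$ in each world $x\le n$, for one polynomial $f$ of degree at most $k$. The same holds for the label behind each issued mask.

The next entry of the trace is determined by which of the following the result equals: the labels behind issued masks, the strings in $S_j$, and the strings in $H$. Hence one of these candidates equals the result in exactly one of the old and new logs. It has the same level in worlds $j-1$ and $j$, and its exponent is given by a polynomial $g$ of degree at most $k$. Then $f-g$ switches at $j$. By Lemma~\ref{lem:switch}, this happens for at most $2\binom{s+k}{k}$ columns, which proves the claim.

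\paragraph{The contradiction.} By the claim, the counts of strings in $H$ differ by at most $\Delta-2$ between worlds $0$ and $n$. On the last row, all other strings have counts below $\nu/2$ in both worlds. The preliminary rounds are identical, since their logs are part of $\omega$. So world $n$ is safe by (b), and therefore $n=N$.

A trace determines the output of its test. The claim now says that fewer than $\Delta<N/2$ columns have different outputs in worlds $0$ and $N$. This contradicts (c).
\end{proof}

\section{Conclusion}

Three questions remain open.
\begin{itemize}
\item Does Theorem~\ref{thm:main} extend to every leakage function with the bisection and log-invariance properties of~\cite{BCD}? We use the specific form of $\tfld$ only in Lemma~\ref{lem:private}.
\item Does Theorem~\ref{thm:public} hold without perfect correctness, and does the tight bound of Theorem~\ref{thm:typesafe} hold for schemes that read labels?
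\item Can ORE be built from lattice assumptions, or from a non-black-box use of pairings alone?
\end{itemize}

\end{document}
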